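\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tD}{\widetilde{D}}

\begin{document}

\title{A short proof of the denoising guarantee for\\ partially deterministic sampling in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
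\maketitle

\begin{abstract}
Plan, Scott and Yilmaz proved a recovery and denoising guarantee for compressed sensing on a union of subspaces, when the rows of a unitary matrix are chosen by optimized Bernoulli selectors. Their proof combines the matrix Bernstein inequality, a recovery theorem from an earlier paper, and an analysis of a truncated noise factor. We give a proof of about two pages that uses none of these. Its main tools are the spectral theorem and Markov's inequality. The central step compares a trace exponential before and after one selector is set to $1$, an operation that has no effect on the rows sampled deterministically. The theorem is obtained in full, for real and complex measurements, with an explicit constant in the sample complexity and a slightly smaller error bound.
\end{abstract}

\noindent\textbf{Keywords:} Compressed sensing; Bernoulli sampling; Optimal sampling; Denoising; Size biasing.

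\section{Introduction}
\label{sec:intro}

In compressed sensing (CS), a signal $\bs{x}_0\in\R^n$ close to a prior set $\cQ$ is estimated from a small number of noisy linear measurements. In applications such as magnetic resonance imaging~\cite{LDP}, the measurements must come from the rows of a fixed unitary matrix $F$. The CS matrix is then $SF$, where the \emph{sampling matrix} $S$ records which rows are used. Variable-density schemes choose $S$ at random and favour rows of large local coherence, meaning rows that are well aligned with the prior~\cite{PVW,KW}.

With Bernoulli selectors, row $i$ is kept with probability $w_i$, independently of the others, so a row with $w_i=1$ is always measured. Schemes of this kind were studied by Puy, Vandergheynst and Wiaux~\cite{PVW} and by Adcock, Cardenas and Dexter~\cite{ACD}. Plan, Scott and Yilmaz~\cite{PSY} found optimized weights in closed form. Their main result, \cite[Theorem 2.8]{PSY}, bounds the recovery error under Gaussian noise, and its noise term carries a factor $1/\sqrt m$, where $m$ is the expected number of measurements.

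The only earlier proof of that theorem known to us is the original one, which has three stages. First, a two-sided restricted isometry property (RIP) is derived from the matrix Bernstein inequality and specialized to the optimized weights through two complexity functions. Second, the RIP is fed into a recovery theorem of Plan, Scott, Sheng and Yilmaz~\cite[Theorem 3.3]{PSSY}, whose noise factor is defined by sorting the sampled rows and applying a truncation operator. Third, this factor is estimated with the help of an auxiliary weight vector. The matrix inequality in the first stage is itself substantial. Bounds of its type are usually deduced from the Golden--Thompson inequality~\cite{AW} or Lieb's concavity theorem~\cite{Tropp12}, or else from exchangeable pairs and a differential inequality for the trace moment generating function~\cite{MJCFT}.

This paper replaces each stage by a direct computation.
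\begin{itemize}
\item \textbf{No imported matrix concentration.} Only the lower half of the RIP is needed. For a suitable affine function $Y$ of the sampled Gram matrix, switching on one selector at a time gives $\E\tr(Ye^Y)\le0$. The scalar inequality $e^y\le1+ye^y$ then bounds $\E\tr e^Y$ by the dimension. There is no matrix variance to compute and no differential inequality to integrate.
\item \textbf{No imported recovery theorem.} We project the noise onto the image of each subspace. The only Gaussian estimate required is then $\E e^{g^2/4}=\sqrt2$ for a standard normal variable $g$.
\item \textbf{No sorting or truncation.} The noise factor becomes an explicit quadratic form. It is controlled by one scalar random variable of mean $1$.
\end{itemize}

\textbf{Origins of the method.}
Several ingredients are borrowed, although each is proved here. Setting one selector to $1$ is the classical size-bias coupling, from which Ghosh and Goldstein~\cite{GG} derived scalar concentration inequalities. Our Lemma~\ref{lem:trace} is a consequence of the mean value trace inequality of Mackey, Jordan, Chen, Farrell and Tropp~\cite[Lemma 3.4]{MJCFT}, and its proof is theirs written out in eigenbases. These two papers are the closest to our argument. Tropp~\cite{Tropp25} has also applied Stein's method to randomly weighted sums of positive semidefinite matrices, using Stahl's theorem to obtain finer bounds. The projection of the noise is standard in sparse regression; see~\cite{RWY} and~\cite[Theorem 2.6]{RH}. It is also well known that lower isometry is the property that drives recovery; see, e.g.,~\cite{BJPD}. Our contributions are the use of size biasing inside the trace at a single exponent, which we have not seen elsewhere, and the direct treatment of the preconditioned noise.

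\textbf{Structure and flow.}
Section~\ref{sec:main} states the theorem. Section~\ref{sec:recovery} proves recovery for any fixed sampling matrix that satisfies two inequalities. Sections~\ref{sec:variable} and~\ref{sec:optimized} state that Bernoulli sampling satisfies the first and the second of them, respectively. The remaining proofs are in Section~\ref{sec:proofs}.

\textbf{Notation.}
The field $\K$ is $\R$ or $\mathbb{C}$, and $[n]=\{1,\dots,n\}$. We write $\langle\bs u,\bs v\rangle=\bs u^*\bs v$, with real part $\mathcal R\langle\bs u,\bs v\rangle$. The restriction of $\bs v$ to an index set $C$ is $\bs v|_C$, and $\Diag(\bs v)$ is the diagonal matrix with diagonal $\bs v$. For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite; in that case $\tr(BP)\le\tr(CP)$ for all $P\succeq0$. A standard Gaussian vector has independent $\mathcal N(0,1)$ entries if $\K=\R$. If $\K=\mathbb C$, the real and imaginary parts of its entries are independent $\mathcal N(0,1)$ variables.

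\section{Main result}
\label{sec:main}

We first recall the setting of~\cite[Section 2]{PSY}. Throughout, $1\le m<n$ are integers and $F\in\K^{n\times n}$ is unitary, with rows $\bs f_1^*,\dots,\bs f_n^*$.

\begin{definition}[Local coherence]
\label{def:coherence}
The \emph{local coherences} of $F$ with respect to a cone $\cT\subseteq\R^n$ are
\[
\alpha_i:=\sup\{|\bs f_i^*\bs h| : \bs h\in\cT,\ \|\bs h\|_2\le1\},\qquad i\in[n].
\]
\end{definition}

\begin{definition}[Bernoulli sampling matrix]
\label{def:sampling}
Let $\bs w\in(0,1]^n$ have sum $m$, let $\xi_i\sim\mathrm{Ber}(w_i)$ be independent, and put $\Omega=\{i:\xi_i=1\}$. The \emph{Bernoulli sampling matrix} $S$ has the rows $\sqrt{n/m}\,\bs e_i^*$ for $i\in\Omega$, where $\bs e_i$ is the $i$th standard basis vector. An index $i$ is \emph{saturated} if $w_i=1$.
\end{definition}

\begin{setup}[{\cite[Setup 2.3]{PSY}}]
\label{setup}
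\mbox{}

\textbf{Prior and true signal.}
The prior $\cQ\subseteq\R^n$ satisfies $\cQ-\cQ\subseteq\cT$, where $\cT\subseteq\R^n$ is a union of $M$ subspaces of dimension at most $\ell$. For a signal $\bs x_0\in\R^n$, let $\Pi_\cQ\bs x_0$ be a nearest point of $\cQ$ and put $\bs x^\perp=\bs x_0-\Pi_\cQ\bs x_0$.

\textbf{Measurement acquisition.}
Let $\bs\alpha$ be the local coherences of $F$ with respect to $\cT$, and let $S$ be as in Definition~\ref{def:sampling}. We observe
\[
\bs b=SF\bs x_0+\frac{\sigma}{\sqrt m}\,\bs g,
\]
where $\sigma\ge0$ and, conditionally on $S$, the vector $\bs g\in\K^\Omega$ is standard Gaussian.

\textbf{Signal reconstruction.}
Put $d_i=\sqrt{m/(nw_i)}$, $D=\Diag(\bs d)$ and $\tD=\sqrt{m/n}\,\Diag(S\bs d)=\Diag(\bs d|_\Omega)$. The preconditioned CS matrix is
\[
A:=\tD SF=SDF.
\]
For $\varepsilon\ge0$, the estimate is any $\hat{\bs x}\in\cQ$ with
\begin{equation}
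\label{eq:estimator}
\|A\hat{\bs x}-\tD\bs b\|_2^2\le\inf_{\bs x\in\cQ}\|A\bs x-\tD\bs b\|_2^2+\varepsilon.
\end{equation}
\end{setup}

As in~\cite{PSY}, the local coherences are assumed positive and are indexed so that $\alpha_1\le\dots\le\alpha_n$. The next definition is \cite[Definition 2.4]{PSY}, with the denominators cleared in the condition defining $J$.

\begin{definition}[Optimized Bernoulli weights]
\label{def:weights}
Let $J$ be the largest $j\in[n]$ with $(j-n+m)\alpha_j^2<\|\bs\alpha|_{[j]}\|_2^2$. Define $L=L(\bs\alpha,m)>0$ and $\bs w^\circ$ by
\[
L^2=\frac{m\|\bs\alpha|_{[J]}\|_2^2}{J-n+m},\qquad
w_i^\circ=\min\left(\frac{m\alpha_i^2}{L^2},\,1\right).
\]
\end{definition}

\begin{proposition}[Validity of the weights; {\cite[Proposition 2.7]{PSY}}]
\label{prop:weights}
We have $J>n-m$, the unsaturated indices of $\bs w^\circ$ are $1,\dots,J$, and $\sum_iw_i^\circ=m$.
\end{proposition}

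The short verification is repeated in Section~\ref{sec:proof-weights}.

\begin{theorem}[Optimized Bernoulli CS on a union of subspaces]
\label{thm:main}
In Setup~\ref{setup}, take $\bs w=\bs w^\circ$. Let $\delta\in(0,1)$, assume that
\begin{equation}
\label{eq:samples}
m\ge12L^2\left(\log\ell+\log M+\log\frac{10}{\delta}\right),
\end{equation}
and put
\begin{equation}
\label{eq:nu}
\nu:=L\sqrt{\min\left(\frac{5}{4\delta}+\frac{m}{nL^2},\ \frac{1}{n\min(\bs\alpha)^2}\right)}.
\end{equation}
Then with probability at least $1-\delta$, simultaneously for all $\bs x_0\in\R^n$, all $\varepsilon\ge0$ and all $\hat{\bs x}\in\cQ$ satisfying~\eqref{eq:estimator},
\[
\|\hat{\bs x}-\bs x_0\|_2\le9\frac{\sigma}{\sqrt m}\,\nu\sqrt{\ell+\log M+\log\frac{10}{\delta}}
+\|\bs x^\perp\|_2+3\|SDF\bs x^\perp\|_2+\frac32\sqrt\varepsilon.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 2.8]{PSY}. The hypothesis there is~\eqref{eq:samples} with $\log(20/\delta)$ in place of $\log(10/\delta)$ and an unspecified absolute constant in place of $12$. The conclusion there has $6\|SDF\bs x^\perp\|_2$ in place of $3\|SDF\bs x^\perp\|_2$, and its noise term has the larger factor $\sqrt\ell+\sqrt{\log M}+\sqrt{\log(20/\delta)}$.
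\end{remark}

\section{General signal recovery}
\label{sec:recovery}

For $i\in\Omega$, the $i$th entry of $A\bs h$ is $\bs f_i^*\bs h/\sqrt{w_i}$. Therefore
\begin{equation}
\label{eq:forms}
\|A\bs h\|_2^2=\sum_{i=1}^n\frac{\xi_i}{w_i}|\bs f_i^*\bs h|^2,
\qquad
\|\tD A\bs h\|_2^2=\frac mn\sum_{i=1}^n\frac{\xi_i}{w_i^2}|\bs f_i^*\bs h|^2.
\end{equation}
Recovery requires a lower bound on the first form and an upper bound on the second:
\begin{align}
\|\bs h\|_2&\le\tfrac32\|A\bs h\|_2&&\text{for all }\bs h\in\cT,\label{eq:lower}\\
\|\tD A\bs h\|_2&\le\nu\max\left(\|\bs h\|_2,\|A\bs h\|_2\right)&&\text{for all }\bs h\in\cT.\label{eq:noise}
\end{align}

\begin{lemma}[Signal recovery with a lower isometry]
\label{lem:recovery}
In Setup~\ref{setup}, fix a realization of $S$ satisfying~\eqref{eq:lower} and~\eqref{eq:noise} for some $\nu>0$, and let $t>0$. With probability at least $1-Me^{-t}$ over $\bs g$, all $\bs x_0,\varepsilon,\hat{\bs x}$ as in Setup~\ref{setup} satisfy
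\[
\|\hat{\bs x}-\bs x_0\|_2\le9\frac{\sigma}{\sqrt m}\,\nu\sqrt{\ell+t}+\|\bs x^\perp\|_2+3\|A\bs x^\perp\|_2+\frac32\sqrt\varepsilon.
\]
\end{lemma}

\begin{proof}
View $\K^\Omega$ as a real Euclidean space with inner product $\mathcal R\langle\cdot,\cdot\rangle$. For either field, $\bs g$ is a real standard Gaussian vector in this space. For each of the $M$ subspaces $\cU$ of $\cT$, let $\bs g_\cU$ be the orthogonal projection of $\bs g$ onto the real subspace $\tD A\,\cU$. This subspace has dimension at most $\ell$, so
\[
\E\exp\left(\|\bs g_\cU\|_2^2/4\right)\le2^{\ell/2}\le e^\ell.
\]
By Markov's inequality and a union bound, with probability at least $1-Me^{-t}$ we have $\|\bs g_\cU\|_2\le2\sqrt{\ell+t}$ for every $\cU$. On this event, \eqref{eq:lower} and~\eqref{eq:noise} give, for every $\cU$ and every $\bs h\in\cU$,
\begin{equation}
\label{eq:cross}
\mathcal R\langle A\bs h,\tD\bs g\rangle=\mathcal R\langle\tD A\bs h,\bs g_\cU\rangle\le3\nu\sqrt{\ell+t}\,\|A\bs h\|_2.
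\end{equation}

Now take $\bs h=\hat{\bs x}-\Pi_\cQ\bs x_0\in\cT$ and $\bs r=\tD\bs b-A\,\Pi_\cQ\bs x_0=A\bs x^\perp+\frac{\sigma}{\sqrt m}\tD\bs g$. Comparing $\hat{\bs x}$ with $\Pi_\cQ\bs x_0$ in~\eqref{eq:estimator} gives $\|A\bs h-\bs r\|_2^2\le\|\bs r\|_2^2+\varepsilon$. Expanding the square and using~\eqref{eq:cross},
\[
\|A\bs h\|_2^2\le2\mathcal R\langle A\bs h,\bs r\rangle+\varepsilon\le c\,\|A\bs h\|_2+\varepsilon,
\qquad c:=2\|A\bs x^\perp\|_2+6\frac{\sigma}{\sqrt m}\,\nu\sqrt{\ell+t}.
\]
Hence $\|A\bs h\|_2\le c+\sqrt\varepsilon$. By~\eqref{eq:lower}, $\|\hat{\bs x}-\bs x_0\|_2\le\|\bs x^\perp\|_2+\|\bs h\|_2\le\|\bs x^\perp\|_2+\frac32(c+\sqrt\varepsilon)$.
\end{proof}

It remains to show that a Bernoulli sampling matrix is likely to satisfy~\eqref{eq:lower} and~\eqref{eq:noise}.

\section{Variable-density sampling}
\label{sec:variable}

The lower isometry can be treated for arbitrary weights. No condition is placed on the saturated rows.

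\begin{lemma}[Lower isometry on a union of subspaces]
\label{lem:lower}
In Setup~\ref{setup}, let $\kappa>0$ be such that $\alpha_i^2\le\kappa w_i$ whenever $w_i<1$. Then~\eqref{eq:lower} holds with probability at least $1-M\ell e^{-1/(12\kappa)}$.
\end{lemma}

Up to the constant, this estimate is known from the matrix Chernoff and Bernstein inequalities~\cite{Tropp12}; compare \cite[Lemma 4.2]{PSY}. What is new is its proof, given in Section~\ref{sec:proof-lower}. We do not prove the upper half of the RIP, which the main theorem neither asserts nor needs.

\section{Optimized sampling}
\label{sec:optimized}

By Definition~\ref{def:weights}, the optimized weights satisfy
\begin{equation}
\label{eq:balance}
\alpha_i^2=\frac{L^2}{m}\,w_i^\circ\qquad\text{whenever }w_i^\circ<1.
\end{equation}
Thus Lemma~\ref{lem:lower} applies with $\kappa=L^2/m$. The same identity cancels one power of $w_i^\circ$ in the second form in~\eqref{eq:forms}, which leads to the following bound.

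\begin{lemma}[Noise factor under optimized sampling]
\label{lem:noise}
In Setup~\ref{setup}, take $\bs w=\bs w^\circ$, let $\delta\in(0,1)$, and define $\nu$ by~\eqref{eq:nu}. Then~\eqref{eq:noise} holds with probability at least $1-\frac45\delta$.
\end{lemma}

The proof is in Section~\ref{sec:proof-noise}. Section~\ref{sec:proof-main} deduces Theorem~\ref{thm:main} by adding the failure probabilities of the three lemmas.

\section{Proofs}
\label{sec:proofs}

\subsection{Lower isometry of preconditioned subsampled unitary matrices}
\label{sec:proof-lower}

Lowering a real number by at most $\frac25$ preserves at least $\frac23$ of its exponential. We begin with a version of this fact for traces.

\begin{lemma}[A small step in the exponent]
\label{lem:trace}
Let $Y,Z$ be real symmetric matrices such that $B:=Y-Z$ satisfies $0\preceq B\preceq\frac25I$. Then $\tr(Be^Z)\ge\frac23\tr(Be^Y)$.
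\end{lemma}

\begin{proof}
Take orthonormal eigenbases with $Y\bs u_j=y_j\bs u_j$ and $Z\bs v_k=z_k\bs v_k$. Then
\[
\langle\bs u_j,B\bs v_k\rangle=(y_j-z_k)\langle\bs u_j,\bs v_k\rangle,
\qquad
\langle\bs u_j,(e^Y-e^Z)\bs v_k\rangle=(e^{y_j}-e^{z_k})\langle\bs u_j,\bs v_k\rangle.
\]
The exponential lies below its chords, so $(y-z)(e^y-e^z)\le\frac12(y-z)^2(e^y+e^z)$ for all real $y,z$. Therefore
\begin{align*}
\tr\bigl(B(e^Y-e^Z)\bigr)
&=\sum_{j,k}(y_j-z_k)(e^{y_j}-e^{z_k})\langle\bs u_j,\bs v_k\rangle^2\\
&\le\frac12\sum_{j,k}(e^{y_j}+e^{z_k})\langle\bs u_j,B\bs v_k\rangle^2
=\frac12\tr\bigl(B^2(e^Y+e^Z)\bigr).
\end{align*}
Since $B^2\preceq\frac25B$, the right side is at most $\frac15\tr\bigl(B(e^Y+e^Z)\bigr)$. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix one of the $M$ subspaces $\cU$, which we may assume is nonzero. For either field, $\bs h\mapsto|\bs f_i^*\bs h|^2$ is a real quadratic form on $\cU$. Let $B_i$ be its symmetric matrix in a fixed orthonormal basis of $\cU$. Then $0\preceq B_i\preceq\alpha_i^2I$ by Definition~\ref{def:coherence}, and $\sum_iB_i=I$ because $F$ is unitary. Put
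\[
X=\sum_{i=1}^n\frac{\xi_i}{w_i}B_i,\qquad Y=\frac{2}{5\kappa}\left(\frac23I-X\right).
\]
By~\eqref{eq:forms}, $X$ is the matrix of the form $\|A\bs h\|_2^2$ on $\cU$.

Let $Y_i$ be $Y$ with $\xi_i$ replaced by $1$. We claim that
\begin{equation}
\label{eq:switch}
\tr(B_ie^{Y_i})\ge\tfrac23\tr(B_ie^Y).
\end{equation}
If $\xi_i=1$, then $Y_i=Y$ and this is clear. If $\xi_i=0$, then $w_i<1$, so $Y-Y_i=\frac{2}{5\kappa w_i}B_i$ lies between $0$ and $\frac25I$, and Lemma~\ref{lem:trace} gives~\eqref{eq:switch}.

We have $\xi_ie^Y=\xi_ie^{Y_i}$, and $Y_i$ is independent of $\xi_i$. Hence $\E[\xi_ie^Y]=w_i\E e^{Y_i}$, and
\[
\E\tr(Xe^Y)=\sum_{i=1}^n\E\tr(B_ie^{Y_i})\ge\frac23\sum_{i=1}^n\E\tr(B_ie^Y)=\frac23\,\E\tr e^Y.
\]
In other words, $\E\tr(Ye^Y)\le0$. The inequality $1-y\le e^{-y}$ can be written as $e^y\le1+ye^y$. Summing it over the eigenvalues of $Y$, we get
\[
\E\tr e^Y\le\ell+\E\tr(Ye^Y)\le\ell.
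\]

If~\eqref{eq:lower} fails for some $\bs h\in\cU$, then $X$ has an eigenvalue below $\frac49$. In that case $Y$ has an eigenvalue above $\frac{2}{5\kappa}\cdot\frac29>\frac1{12\kappa}$, so $\tr e^Y>e^{1/(12\kappa)}$. By Markov's inequality, this has probability at most $\ell e^{-1/(12\kappa)}$. A union bound over the $M$ subspaces finishes the proof.
\end{proof}

\subsection{Bounding the noise factor}
\label{sec:proof-noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The variable $W=\frac1n\sum_{i=1}^n\xi_i/w_i^\circ$ has mean $1$. By Markov's inequality, $W\le\frac5{4\delta}$ with probability at least $1-\frac45\delta$. Assume this event, and let $\bs h\in\cT$.

By~\eqref{eq:balance}, each unsaturated index satisfies $|\bs f_i^*\bs h|^2\le\frac{L^2}{m}w_i^\circ\|\bs h\|_2^2$. The sum of $|\bs f_i^*\bs h|^2$ over the saturated indices is at most $\|F\bs h\|_2^2=\|\bs h\|_2^2$. So~\eqref{eq:forms} gives
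\[
\|\tD A\bs h\|_2^2\le\left(L^2W+\frac mn\right)\|\bs h\|_2^2\le L^2\left(\frac5{4\delta}+\frac{m}{nL^2}\right)\|\bs h\|_2^2.
\]
Also, the smallest weight $w_1^\circ$ is unsaturated by Proposition~\ref{prop:weights}, so
\[
\|\tD A\bs h\|_2^2\le\frac{m}{nw_1^\circ}\|A\bs h\|_2^2=\frac{L^2}{n\min(\bs\alpha)^2}\|A\bs h\|_2^2.
\]
Together these two bounds imply~\eqref{eq:noise}.
\end{proof}

\subsection{Union bound}
\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lower} with $\kappa=L^2/m$, and by~\eqref{eq:samples}, inequality~\eqref{eq:lower} fails with probability at most $\frac{\delta}{10}$. By Lemma~\ref{lem:noise}, inequality~\eqref{eq:noise} fails with probability at most $\frac{4\delta}5$. Condition on any $S$ that satisfies both. Lemma~\ref{lem:recovery} with $t=\log(10M/\delta)$ then gives the stated error bound, except with conditional probability at most $\frac{\delta}{10}$. The three failure probabilities add up to $\delta$.
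\end{proof}

\subsection{Properties of the optimized weights}
\label{sec:proof-weights}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
The index $j=n-m+1\ge2$ satisfies the condition in Definition~\ref{def:weights}, because $\alpha_1>0$. So $J>n-m$, and $L$ is well defined. The condition at $j=J$ reads $m\alpha_J^2<L^2$. If $J<n$, the condition fails at $j=J+1$; subtracting $\alpha_{J+1}^2$ from both sides gives $(J-n+m)\alpha_{J+1}^2\ge\|\bs\alpha|_{[J]}\|_2^2$, that is, $m\alpha_{J+1}^2\ge L^2$. As $\bs\alpha$ is increasing, the unsaturated indices are exactly $1,\dots,J$. Finally, $\sum_iw_i^\circ=(J-n+m)+(n-J)=m$.
\end{proof}

\end{document}
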